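\documentclass[onecolumn,nofootinbib,pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\vep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Cauchy noise from weak Gaussian noise in subdiffusion on a comb}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Subdiffusion with a random reaction rate is considered on a lattice comb with backbone $\mathbb{Z}^d$ and infinite fingers. Each finger carries an independent Gaussian white noise of amplitude $\beta$. The results hold for every nearest-neighbor continuous time random walk whose waiting time density is bounded and has a regular power tail of index $0<\alpha<1$. We prove that, as $\beta\to0$, the noise first cuts off the trapping times at a scale $\beta^{-2}\log(1/\beta)$. On the longer scale $\beta^{-2}\log^2(1/\beta)$, the rescaled concentration converges in law, as a measure and at finitely many times, to the solution of the ordinary heat equation with multiplicative \emph{Cauchy} noise. Thus the limit has neither memory nor Gaussian noise. We also find the almost sure decay rate of the mass at small $\beta$, with its exact constant and its $\log\log$ correction. The rate is positive for every $\beta>0$ and in every dimension.
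\end{abstract}

\maketitle

\textit{Introduction.-}
Spines trap the molecules that move along a dendrite, and the measured spreading is subdiffusive \cite{santa}. The usual model of this effect is a comb, with the dendrite as backbone and the spines as fingers \cite{WeHa,MI}. Rigorous scaling limits for such structures are given in Refs.~\cite{BCCR,CINP}. Iomin \cite{Io} asked whether synaptic fluctuations, entering as a random reaction term $w\rho$, can accelerate the transport. For finite fingers and long times he reduced the comb to ordinary diffusion with multiplicative noise, and argued for Richardson's $t^3$ law for the mean squared displacement (MSD). He left open the subdiffusive regime, where this reduction is not available. We solve that problem for weak noise, on a lattice comb with infinite fingers.

Let $x\in\mathbb{Z}^d$ be the backbone coordinate and $y\in\mathbb{Z}$ the finger coordinate. The concentration obeys the It\^o equation
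\begin{equation}\label{comb}
dP=\left[\delta_{y,0}\Delta_x+\Delta_y\right]P\,dt+\beta P\,dB_x(t),
\qquad P(x,y,0)=\delta_{x,0}\delta_{y,0},
\end{equation}
with lattice Laplacians and independent Brownian motions $B_x$. The marginal $\rho=\sum_yP$ satisfies $\partial_t\rho=\Delta_xP(x,0,t)+w\rho$ with $w=\beta\dot B_x$. This is the lattice form of the equation of Ref.~\cite{Io} before the closure $P(x,0,t)\propto\rho$ is imposed. Since our fingers have no ends, the reaction acts along the whole finger, as is usual in reaction-subdiffusion models \cite{SSS,HLW}. The Stratonovich reading only multiplies $\rho$ by $e^{\beta^2t/2}$. To keep the number of particles fixed, one divides by $Z(t)=\sum_x\rho(x,t)$, so the MSD is $\langle x^2(t)\rangle=\sum_x|x|^2\rho(x,t)/Z(t)$.

For the ordinary comb, $d=1$, the results are as follows. Put $\theta=\log\frac1\beta+\frac{11}2\log\log\frac1\beta$ and let $\beta\to0$. At times of order $\theta/\beta^2$, the only macroscopic effect of the noise is to remove the particles that stay in one finger longer than $\theta/\beta^2$ (Theorem~\ref{cut}). At times of order $\theta^2/\beta^2$, the rescaled concentration converges in law to the solution of
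\begin{equation}\label{she}
\partial_s\cZ=\tfrac12\Delta\cZ+\zeta\cZ ,
\end{equation}
where $\zeta$ is a totally asymmetric space-time Cauchy noise (Theorem~\ref{cauchy}). The MSD then exceeds its noiseless value by a factor of order $\sqrt\theta$. Finally (Theorem~\ref{rate}), almost surely
\begin{equation*}
-\lim_{t\to\infty}\frac{\log Z(t)}t=\frac{\lambda\beta^2}{\log\frac1\beta+\left(\frac{11}2+o(1)\right)\log\log\frac1\beta},
\qquad \lambda=0.854\ldots
\end{equation*}

The mechanism is simple. A stay of length $u$ has a lognormal weight of mean one, and this mean is carried by bursts of the noise of probability about $e^{-\beta^2u/2}$. For short stays, the fingers within reach contain many such bursts, and for long stays they contain none. At the borderline there are only a few, and they are the jumps of $\zeta$.

Equation \eqref{comb} describes a directed polymer. For the simple random walk, weak noise with exponential moments leads to the Gaussian stochastic heat equation when $d=1$ \cite{AKQ}. The decay rate is then $\beta^{4+o(1)}$ for $d=1$, smaller than any power for $d=2$, and zero at small $\beta$ for $d\ge3$ \cite{Lac,Com}. For polymers on other graphs there are criteria for strong disorder and bounds on the rate \cite{CSZ,KKN,Nit}. The closest work is that of Berger and Lacoin. They constructed the solution of Eq.~\eqref{she} \cite{BL1} and obtained it as a limit of polymers in an environment that is heavy tailed from the start \cite{BL2}. Here the environment is Gaussian, and trapping creates the heavy tail.

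Stable laws for sums of random exponentials are known from the random energy model \cite{BKL,BBM}. A cut-off with a $\log\log$ shift and fluctuations of index one also occurs for noisy pulled fronts \cite{BDMM,BBS}, and that picture guided us. Our $L^p$ estimates are modeled on those for Poisson noise \cite{SLB}, and the change of measure that describes a burst is of the type used in Ref.~\cite{DY}.

\medskip
\textit{Stochastic equation with trapping.-}
Let $X_t$ start at $0\in\mathbb{Z}^d$, wait at each site for an independent time with density $f$, and then jump to a uniformly chosen neighbor. Throughout the paper, $d\ge1$ is arbitrary, $f$ is bounded, and
\begin{equation}\label{tail}
f(u)=\alpha c_0u^{-1-\alpha}\left[1+O(1/\log u)\right]\quad(u\to\infty),
\qquad 0<\alpha<1,\quad c_0>0 .
\end{equation}
Writing $\mathbf{E}$ for the average over paths and $\E$ for the average over the noise, we study
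\begin{equation}\label{FK}
\rho(x,t)=\mathbf{E}\left[\exp\Big(\beta\int_0^tdB_{X_s}(s)-\tfrac12\beta^2t\Big);\,X_t=x\right].
\end{equation}
By the Feynman-Kac formula, the marginal of Eq.~\eqref{comb} has this form, and its $f$ has Laplace transform $2d/(2d+\sqrt{s(s+4)})$. Inversion gives
\begin{equation*}
f(u)=\frac1\pi\int_0^4e^{-ru}\frac{2d\sqrt{r(4-r)}}{4d^2+r(4-r)}\,dr+O(e^{-4u}),
\end{equation*}
so the comb satisfies Eq.~\eqref{tail} with $\alpha=1/2$ and $c_0=1/(d\sqrt\pi)$.

Let $\lambda>0$ be the zero of the increasing function
\begin{equation*}
\psi(z)=\int_0^1(e^{zv}-1)\,\alpha v^{-1-\alpha}dv-1 .
\end{equation*}
This function is familiar from the law of the longest renewal interval \cite{Lam}. Integration by parts gives $\int_0^1e^{\lambda v}v^{-\alpha}dv=e^\lambda/\lambda$. With $\vep=\beta^2$, the scales of the problem are
\begin{gather*}
\theta=2\alpha d\log\tfrac1\beta+(d+\alpha d+4)\log\log\tfrac1\beta,\qquad T=\theta^2,\qquad t_1=\theta/\vep,\qquad t_2=T/\vep,\\
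\mu=\alpha c_0\lambda^{-1}e^\lambda\vep^\alpha\theta^{1-\alpha},\qquad R=\sqrt{T/(d\mu)},\qquad V=R^d,\qquad K=e^{\theta/2}.
\end{gather*}
The value of $\theta$ is chosen so that
\begin{equation}\label{KVT}
K/(VT)\to k_0\in(0,\infty).
\end{equation}

The theorems are stated in the original time, while the proofs use the time unit $1/\vep$. In that unit the waiting density is $f_\vep(u)=\vep^{-1}f(u/\vep)\le C\vep^\alpha u^{-1-\alpha}$, with tail $\bar F_\vep(u)=\int_u^\infty f_\vep$. A stay at $x$ during $[s,s']$ has the weight
\begin{equation*}
W_x(s,s')=\exp\left[B_x(s')-B_x(s)-(s'-s)/2\right],
\end{equation*}
where the $B_x$ are again standard Brownian motions, with filtration $\mathcal{F}_s$. We write $W_u=W_0(0,u)$. A path on $[0,t]$ consists of stays with lengths $u_i$ and weights $W_i$, the last stay being cut at $t$. Given the path, the $W_i$ are independent. We put
\begin{equation*}
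\rho_t(\phi)=\sum_x\phi(x)\rho(x,t/\vep)=\mathbf{E}\Big[\phi(X_t)\prod_iW_i\Big],
\qquad
\rho^b_t(\phi)=\mathbf{E}\Big[\phi(X_t)\prod_i(W_i\wedge bK)\Big].
\end{equation*}
Unless stated otherwise, $\beta$ is small and limits are taken as $\beta\to0$. The constants $c,C$ do not depend on $\beta$, and $M\ge1$ is a fixed number. The centered Gaussian density on $\mathbb{R}^d$ with covariance $sI$ is $N_s$, and the $n$-step law of the simple random walk is $\Pi_n$.

\medskip
\textit{Averaged transport.-}
Call a level $b$ admissible if $|\log b|\le\log^2\theta$, and put $\theta_b=\theta+2\log b$. With $\Phi$ the normal distribution function, the mean capped weight is
\begin{equation*}
m_b(u)=\E[W_u\wedge bK]=\int_0^{bK}\Prob(W_u>v)\,dv
=\Phi\Big(\frac{\theta_b-u}{2\sqrt u}\Big)+bK\,\Phi\Big(-\frac{\theta_b+u}{2\sqrt u}\Big).
\end{equation*}
The function $-m_b'(u)=(8\pi u)^{-1/2}e^{-(u-\theta_b)^2/8u}$ is a probability density with mean $\theta_b+4$ and variance $O(\theta)$. This and the Gaussian tail bounds give, for admissible $a\le b$,
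\begin{equation}\label{m}
|m_b(u)-\one_{u\le\theta_b}|\le e^{-(u-\theta_b)^2/8u},\qquad
0\le m_b-m_a\le\frac{C\log(b/a)}{\sqrt\theta},\qquad
\int(m_b-m_a)=2\log\frac ba .
\end{equation}
Thus $m_b$ drops from one to zero inside $\cJ=[\theta-\theta^{2/3},\theta+\theta^{2/3}]$. We compensate for the lost mass by a rate $\gamma_b$, defined by
\begin{equation*}
k_b=f_\vep e^{\gamma_bu},\qquad \bar k_b=\bar F_\vep e^{\gamma_bu},\qquad g_b=k_bm_b,\qquad \int g_b=1 .
\end{equation*}

\begin{lemma}\label{rates}
Uniformly in admissible $b$,
\begin{equation*}
\gamma_b=\frac\lambda{\theta_b}+O\Big(\frac1T\Big),\qquad \int ug_b\sim\mu,\qquad \int\bar k_bm_b\sim\frac\mu\alpha,\qquad k_b\sim\frac{\lambda\mu}T\ \text{ on }\cJ .
\end{equation*}
For fixed $a<b$ we have $\int k_b(m_b-m_a)\sim2\lambda\log(b/a)\,\mu/T$, and the complement of $\cJ$ contributes $o(\mu/T)$ to this integral. Moreover, $T(\gamma_a-\gamma_b)\to2\lambda\log(b/a)$.
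\end{lemma}

\begin{proof}
For $0\le\gamma\le C/\theta$,
\begin{equation*}
\int f_\vep e^{\gamma u}m_b-1=\int_0^\infty\Big[\int_0^vf_\vep(u)(e^{\gamma u}-1)\,du-\bar F_\vep(v)\Big]\,(-m_b'(v))\,dv .
\end{equation*}
The bracket is $O(\vep^\alpha v^{-\alpha}e^{\gamma v})$, so $v\notin\cJ$ is negligible. On $\cJ$ the bracket equals $c_0\vep^\alpha v^{-\alpha}[\psi(\gamma v)+O(1/\theta)]$ by Eq.~\eqref{tail}. A second order expansion at $v=\theta_b$ shows that the integral is $c_0\vep^\alpha\theta_b^{-\alpha}[\psi(\gamma\theta_b)+O(1/\theta)]$. This gives the existence and the asymptotics of $\gamma_b$. The next four asymptotic formulas follow from Eqs.~\eqref{tail} and \eqref{m}. The last one follows from the identity $\int k_bm_a(e^{(\gamma_a-\gamma_b)u}-1)=\int k_b(m_b-m_a)$.
\end{proof}

Call a pair $(m,\gamma)$ regular if $g=f_\vep e^{\gamma u}m$ is a probability density, $g\ge f_\vep/2$ on $[0,3\theta/4]$, and $e^{\gamma u}m\le Ce^{-u/\theta}$. The pairs $(m_b,\gamma_b)$ are regular. Let $U=\sum_{n\ge0}g^{*n}$ and $\bar g(u)=\int_u^\infty g$. We have $U*\bar g=1$, and $\bar g\ge c\bar F_\vep\ge c'\mu/\theta$ on $[0,\theta/2]$. Splitting time into intervals of length $\theta/2$, we get for all $t$
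\begin{equation}\label{U}
U([t,t+\theta])\le C\theta/\mu,\qquad \int_{[0,t]}U(ds)\,\bar F_\vep(t-s)e^{-(t-s)/\theta}\le C .
\end{equation}
In particular, $e^{\gamma t}\mathbf{E}\prod_im(u_i)\le C$ for all $t$. Also, for any function $e\ge0$ and $t\le MT$,
\begin{equation}\label{count}
e^{\gamma t}\,\mathbf{E}\sum_ie(u_i)\prod_{j\ne i}m(u_j)\le
C_M\frac T\mu\int f_\vep(u)e^{\gamma u}e(u)\,du+C\sup_ue^{(\gamma+1/\theta)u}e(u).
\end{equation}
The first term accounts for the completed stays and the second for the last stay.

The averaged density of arrivals at $x$ at time $r>0$ is
\begin{equation*}
G_b(x,r)=\sum_{n\ge1}g_b^{*n}(r)\Pi_n(x).
\end{equation*}

\begin{lemma}\label{green}
The following hold uniformly in admissible $b$, for fixed $\eta>0$.

(a) For $j\ge1$, $\sup_r\sum_{n\ge j}g_b^{*n}(r)\le C\mu^{-1}[1+T/(\mu j)]^{1/\alpha}$.

(b) The error $\mathcal{R}(r)=\sum_x|G_b(x,r)-(\mu V)^{-1}N_{r/T}(x/R)|$ satisfies $\int_{\eta T}^{MT}\mathcal{R}=o(T/\mu)$.

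(c) For bounded Lipschitz $\phi$, uniformly in $x$ and in $r\in[\eta T,MT]$,
\begin{equation*}
e^{\gamma_br}\,\mathbf{E}\Big[\phi\Big(\frac{x+X_r}R\Big)\prod_im_b(u_i)\Big]=\alpha^{-1}(N_{r/T}*\phi)(x/R)+o(1).
\end{equation*}
\end{lemma}

\begin{proof}
Put $l_i=2^{-i}\theta/4$ for $0\le i<i_*$, stopping when $l_i$ is a large constant times $\vep$. By Eq.~\eqref{tail}, $g_b$ is a mixture of the uniform laws on $[l_i,2l_i]$, with probabilities $\pi_i\asymp2^{i\alpha}\mu/\theta$, and of a remainder whose density is at most $2g_b\le C\vep^{-1}e^{-u/\theta}$. Give the remainder the index $i_*$. By Eq.~\eqref{U}, the convolution of component $i$ with $U$ is at most $C2^i/\mu$. Further convolution with a probability law preserves this bound. Among $j$ independent draws, the smallest index is at least $i\ge1$ with probability at most $e^{-j\pi_{i-1}}$. Hence
\begin{equation*}
g_b^{*j}*U\le\frac C\mu\Big[1+\sum_{i\ge1}2^i\exp(-cj2^{i\alpha}\mu/\theta)\Big],
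\end{equation*}
which implies (a).

Let $n\asymp T/\mu$. The variance of $g_b$ is of order $\mu\theta$ and its third moment is $O(\mu\theta^2)$. So $g_b^{*n}$ satisfies Lyapunov's central limit theorem, with standard deviation of order $\theta^{3/2}$. The mixture gives $1-|\hat g_b(z)|\ge c\max_{i<i_*}\pi_i\min(1,z^2l_i^2)$. Therefore
\begin{equation*}
|\hat g_b(z)|^n\le\exp\left[-c\theta\min(|\theta z|^2,|\theta z|^\alpha)\right]\qquad(|z|\le1/\vep).
\end{equation*}
For larger $|z|$ we have $|\hat g_b|^n\le e^{-cn}|\hat g_b|^2$, and $\int|\hat g_b|^2\le C/\vep$. Fourier inversion now gives the uniform local limit theorem for $g_b^{*n}$. Combine it with the one for $\Pi_n$, and sum over those $n$ of the parity of $x$ for which the mean of $g_b^{*n}$ is within $A\theta^{3/2}$ of $r$. Letting $A\to\infty$ after $\beta\to0$, we obtain
\begin{equation*}
\mu VG_b(x,r)\ge N_{r/T}(x/R)-o(1),
\end{equation*}
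uniformly for $r/T$ in compact subsets of $(0,\infty)$. It follows that $\mathcal{R}(r)=\sum_xG_b(x,r)-1/\mu+o(1/\mu)$. Since $U*\bar g_b=1$ and $\int_0^{4\theta}\bar g_b\sim\mu$, we get $\int_0^{4\theta}\mathcal{R}(r-u)\bar g_b(u)\,du=o(1)$. Consequently
\begin{equation*}
\int_0^{\theta/2}\mathcal{R}(r-u)\bar F_\vep(u)\,du=o(1),\qquad \int_{r-\theta/2}^r\mathcal{R}=o(\theta/\mu).
\end{equation*}
Summing the second estimate proves (b). For (c), decompose at the last jump. A last stay longer than $4\theta$ is negligible by Eqs.~\eqref{m} and \eqref{U}. For the others, the two estimates allow us to replace $G_b$ by the Gaussian kernel. Finally $\int\bar k_bm_b\sim\mu/\alpha$.
\end{proof}

\medskip
\textit{Rare bursts.-}
We next control the weights above the cap. For one site, let $\ell_v(s)$ be the Lebesgue measure of $\{s'>s:W(s,s')>v\}$.

\begin{lemma}\label{occ}
For all $v>0$ and $s\ge0$,
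\begin{equation*}
\E\ell_v(0)+\E\ell_v(0)^2+\sum_{n\ge0}\Prob(W_n>v)\le\frac Cv,\qquad
\E[\ell_v(0)\ell_v(s)]\le\frac C{v^2}+\frac Cve^{-s/8}.
\end{equation*}
\end{lemma}

\begin{proof}
Since $\E W_u^{1/2}=e^{-u/8}$, we have $\Prob(W_u>v)\le v^{-1/2}e^{-u/8}$. This gives the first bound for $v\le1$. For $v>1$, the martingale $W_u$ reaches $v$ with probability $1/v$, and we restart it at that time.

For the second bound, split $\ell_v(0)$ at time $s$. The earlier part is independent of $\ell_v(s)$ and contributes at most $C/v^2$. The later part is $\ell_{v/W_s}(s)$. By the Cauchy-Schwarz inequality conditional on $\mathcal{F}_s$, it contributes at most $Cv^{-1}\E W_s^{1/2}$.
\end{proof}

\begin{lemma}\label{burst}
There is a random variable $\Xi\ge1$ with $\E\Xi\le2$ such that:

(a) $\E[\Xi^{-4}\rho_t(e^{|x|/R})]\le Ce^{-\gamma_1t+Ct/T}$ for all $t\ge0$;

(b) $e^{\gamma_1t}\,\E[\Xi^{-4}(\rho_t(1)-\rho_t^b(1))]\le C_M/b+o(1)$ for fixed $b\ge1$, uniformly in $t\le MT$.
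\end{lemma}

\begin{proof}
For integers $j\ge i+2$, let $W_x^*(i,j)$ be the supremum of $W_x(s,s')$ over $s\in[i,i+1]$ and $s'\in[j,j+1]$. It is the product of $W_x(i+1,j)$ and two independent variables of finite mean. By Lemma~\ref{occ}, $\sum_j\Prob(W_x^*(i,j)>v)\le C/v$. Hence $\sum_j\E[(W^*/K)^{1/2};W^*>K]\le C/K$. Define
\begin{equation*}
\Xi=\sum\prod_l\Big(\frac{W^*_{x_l}(i_l,j_l)}K\Big)^{1/2}\one_{W^*_{x_l}(i_l,j_l)>K}\;
e^{-A|x_l-x_{l-1}|/R-A(i_l-i_{l-1})/T}.
\end{equation*}
The sum runs over all finite sequences with $i_1\ge0$ and $j_l<i_{l+1}$, including the empty one, and $x_0=0$, $i_0=0$. The factors are independent. By Eq.~\eqref{KVT}, $\E\Xi\le\sum_n(C/A^{d+1})^n\le2$ for a large fixed $A\ge1$.

Call a stay high if $u_i>2$ and $W_i>K$. Let $\mathcal{L}$ be the length of the polygon from $0$ through the sites of the high stays to $X_t$. The odd-numbered high stays form one of the sequences in $\Xi$, and so do the even-numbered ones. Thus, for every path,
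\begin{equation*}
e^{|X_t|/R}\prod_{\rm high}(W_i/K)\le\Xi^4e^{4At/T}e^{5A\mathcal{L}/R}.
\end{equation*}
It remains to average $e^{5A\mathcal{L}/R}$ times the product of the weights, with each high weight replaced by $K$.

Fix the lengths of the stays and the set of high stays. The noise average then does not depend on the sites. A leg of the polygon with $n$ jumps contributes at most $2d\,e^{Cn/R^2}$ on average. So, up to one overall constant, each stay contributes at most $m^\sharp=e^{C/R^2}(m_1+e_1)$, where
\begin{equation*}
e_b(u)=2dK\,\Prob(W_u>bK)+CK^{-3}\one_{u\le2}.
\end{equation*}
Here we used $\E W_u^4\le C$ for $u\le2$. A stay that is required to have $W_i>bK$ contributes at most $e^{C/R^2}e_b$.

Now $K\Prob(W_u>bK)\le2(m_b-m_{b/2})/b$ and $K^{-3}=o(\mu/T)$. Therefore
\begin{equation*}
\int k_1e_b\le\Big[\frac Cb+o(1)\Big]\frac\mu T,\qquad e^{\gamma_1u}e_b(u)\le\Big[\frac Cb+o(1)\Big]e^{-u/\theta}.
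\end{equation*}
Since $R^{-2}=d\mu/T$, we have $1\le\int k_1m^\sharp\le1+C\mu/T$. The derivative of this integral with respect to the rate is at least $c\mu$ on $[0,\gamma_1]$. So $(m^\sharp,\gamma^\sharp)$ is regular for some $\gamma^\sharp\in[\gamma_1-C/T,\gamma_1]$. Equation \eqref{U} gives (a), and Eq.~\eqref{count} with $e=e_b$ gives (b).
\end{proof}

\medskip
\textit{Cut-off of the trapping times.-}
We show that the weights well below $K$ may be replaced by their means. Fix $p\in(1,2)$ so close to one that
\begin{equation}\label{p}
\frac1p-\Big(\frac d2+\frac1\alpha\Big)\Big(1-\frac1p\Big)\ge\frac12 .
\end{equation}
Put $\delta=\theta^{-10/(1-\alpha)}$, $k^\circ=k_b\one_{[\delta,4\theta]}$, and
\begin{equation*}
\xi_y^a(s,s')=W_y(s,s')\wedge aK-m_a(s'-s).
\end{equation*}
Overlapping stays in one finger have strongly dependent weights. The next inequality deals with this dependence without losing a power of $\theta$.

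\begin{lemma}\label{noise}
For admissible $a,b$ there is a function $\omega\ge0$ with $\int\omega\le C(\mu/T)^p(aK)^{p-1}$ and the following property. If $H(y,s)$ is $\mathcal{F}_s$-measurable and $h$ is deterministic, then
\begin{equation*}
I_a(H,h)=\sum_y\iint H(y,s)\,k^\circ(s'-s)\,\xi^a_y(s,s')\,h(y,s')\,ds\,ds'
\end{equation*}
satisfies
\begin{equation}\label{Lp}
\E|I_a(H,h)|^p\le\sum_y\iint\E|H(y,s)|^p\,\omega(s'-s)\,|h(y,s')|^p\,ds\,ds' .
\end{equation}
\end{lemma}

\begin{proof}
By approximation, take $H$ and $h$ bounded, with bounded support. Let $I_{y,j}$ be the part with site $y$ and $s\in[4\theta j,4\theta(j+1))$. The centered variable $\xi^a_y(s,s')$ is an It\^o integral against $B_y$ over $[s,s']$. By the stochastic Fubini theorem, $I_{y,j}$ is an It\^o integral against $B_y$ over $[4\theta j,4\theta(j+2)]$. For $j$ of one parity, these martingales have zero mutual brackets. The Burkholder-Davis-Gundy inequalities in both directions, Doob's inequality and $p/2<1$ give
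\begin{equation*}
\E|I_a|^p\le C\sum_{y,j}\E\langle I_{y,j}\rangle^{p/2}\le C'\sum_{y,j}\E|I_{y,j}|^p .
\end{equation*}
It is therefore enough to treat one site and one block.

Say that a piece of $k^\circ\xi^a$ has size $w$ if it satisfies Eq.~\eqref{Lp} on a block with $\int\omega\le w^p$. Sizes are subadditive. Indeed, by the Minkowski and H\"older inequalities, a sum of pieces admits $\omega=(\sum w_i)^{p-1}\sum w_i^{1-p}\omega_i$. The same holds for integrals of pieces. For $s'-s\ge\theta/8$ we decompose
\begin{equation*}
W\wedge aK=W\wedge\theta+\int_\theta^{aK}\one_{W>v}\,dv .
\end{equation*}

Consider first the centered $W\wedge\theta$, together with the whole of $\xi^a$ for $s'-s<\theta/8$. The $p$th moment of this piece is at most $C\theta^2K^{(p-1)/4}$, since $\E W_u^p=e^{p(p-1)u/2}$. Also $k^\circ\le\theta^C\mu/T$. H\"older's inequality on the block shows that the piece has size $\theta^C(\mu/T)K^{(p-1)/4p}$. This is much smaller than $(\mu/T)(aK)^{1-1/p}$.

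Now take a layer $v\ge\theta$, for which $k^\circ\le C\mu/T$. Put $L(s)=\int_s^{s+4\theta}\ell_v(r)\,dr$ and $F=|Hh|$. H\"older's inequality gives
\begin{equation*}
\Big(\iint F\one_{W>v}\Big)^p\le\iint F^p\,\one_{W>v}\,[1+L(s)]\;
\Big(\int_{\rm block}\frac{\ell_v(s)\,ds}{[1+L(s)]^{1/(p-1)}}\Big)^{p-1}.
\end{equation*}
The quantity $L(s)$ is at least the integral of $\ell_v$ from $s$ to the end of the block. So the last integral is at most $\int_0^\infty(1+z)^{-1/(p-1)}dz<\infty$. Moreover, $\one_{W(s,s')>v}[1+L(s)]$ is independent of $\mathcal{F}_s$, and hence of $F$. The integral of its mean over $s'$ is $\E[\ell_v(0)(1+L(0))]\le C/v$, by Lemma~\ref{occ} and $v\ge\theta$.

The centering term $\Prob(W>v)$ obeys the same estimate by H\"older's inequality, because its integral over the block is at most $C\theta/v\le C$. Thus the layer has size $C(\mu/T)v^{-1/p}$. Integration over $v\le aK$ completes the proof.
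\end{proof}

Call a stay active if it is neither the first nor the last and its length is in $[\delta,4\theta]$. For $0\le a\le b$, define $\rho_t^{a,b}$ by giving the active stays the weight $m_b+\xi^b-\xi^a\ge0$ and the others the weight $m_b$. Here $\xi^0=0$. Note that $\rho^{b,b}_t$ is deterministic.

\begin{lemma}\label{avg}
Let $\mathcal{E}(a,b)=e^{\gamma_bt}\,\E|\rho_t^b(\phi)-\rho_t^{a,b}(\phi)|$. Uniformly in $|\phi|\le1$ and $t\le MT$:

(a) $\mathcal{E}(a,b)\le C_{b,M}\,a^{1-1/p}+o(1)$ for fixed $0<a\le b$;

(b) $\mathcal{E}(b,b)\to0$ for fixed $b$, if $t\le M\theta$;

(c) $\mathcal{E}(b,b)\le C_M\theta^{-3}$ for $b=\theta^{-J}$, with $J$ a large constant.
\end{lemma}

\begin{proof}
\emph{Step 1: short, long and first stays.}
In $\rho^b_t$, replace by their means the weights of the first stay and of all stays with length outside $[\delta,4\theta]$. Under the path weight $e^{\gamma_bt}\prod m_b(u_i)$, the paths with a stay longer than $4\theta$ have mass $O(e^{-c\theta})$, by Eq.~\eqref{count}. The paths whose first stay exceeds $\delta$ have mass at most $C\bar F_\vep(\delta)=O(e^{-c\theta})$.

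On any other path, let $\Sigma$ be the total length of the replaced stays. For $u\le\delta$ we have ${\rm Var}(W_u\wedge bK)\le2u$ and $m_b\ge1/2$. So the $L^1$ error on this path is at most $C\sqrt\Sigma\prod m_b(u_i)$. By Eq.~\eqref{count}, the weighted integral of $\Sigma$ is at most $C_MT\delta^{1-\alpha}$. The total error of this step is therefore $O(\theta^{-4})$.

\emph{Step 2: the density of arrivals.}
Let $q^a(x,r)$, $r>0$, be the density of arrivals in the model $\rho^{a,b}$, multiplied by $e^{\gamma_br}$. Expanding the product of weights according to its last factor $\xi$ gives $q^a=G_b+(\cA_b-\cA_a)q^a$, where
\begin{equation*}
(\cA_aH)(x,r)=\sum_y\Pi_1(x-y)\int H(y,s)k^\circ(r-s)\xi^a_y(s,r)\,ds
+I_a\big(H,(\Pi_1*G_b)(x-\cdot,r-\cdot)\big).
\end{equation*}
The Neumann series is finite on bounded time intervals, because $k^\circ$ vanishes below $\delta$. For fixed $\sigma\ge1$ we use, on adapted fields, the norm
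\begin{equation*}
\|H\|^p=\frac{(\mu V)^p}{VT}\sum_x\int_0^\infty e^{-p\sigma r/T}\,\E|H(x,r)|^p\,dr .
\end{equation*}

We have $\int g_be^{-\sigma u/T}\le1-c\sigma\mu/T$. Consider the terms $j\le n<2j$ of $G_b$, and put $z=j\mu/T$. Their weighted integral is at most $je^{-c\sigma z}$. By Lemma~\ref{green}(a) and $\Pi_n\le Cn^{-d/2}$, their supremum is at most $C(\mu V)^{-1}(1+1/z)^{d/2+1/\alpha}$. So their norm is at most
\begin{equation*}
Cz^{1/p}(1+1/z)^{(d/2+1/\alpha)(1-1/p)}e^{-c\sigma z}.
\end{equation*}
Summing over dyadic $j$ and using Eq.~\eqref{p}, we get $\|G_b\|\le C\sigma^{-1/2}$.

By Lemma~\ref{noise} and Eq.~\eqref{KVT}, the second term of $\cA_a$ has operator norm at most $Ca^{1-1/p}\|G_b\|$. For the first term, $\|\xi^a\|_{L^p}\le2(aK)^{1-1/p}$ and Minkowski's inequality give the bound $\theta^C\mu(aK)^{1-1/p}$. This is $o(a^{1-1/p})$ by Eq.~\eqref{p}. Hence $\|\cA_a\|\le C\sigma^{-1/2}a^{1-1/p}$. Take $\sigma$ so large that this bound is at most $1/4$ for $a=b$; one $\sigma$ serves all $b\le1$. Then
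\begin{equation*}
\|q^a\|,\ \|q^0\|\le C\sigma^{-1/2},\qquad
\|q^a-q^0\|=\|(1-\cA_b)^{-1}\cA_aq^a\|\le C\sigma^{-1/2}a^{1-1/p}.
\end{equation*}

\emph{Step 3: a fixed time.}
The same expansion gives
\begin{equation*}
e^{\gamma_bt}\big[\rho_t^{a,b}(\phi)-\rho_t^{b,b}(\phi)\big]=I_b(q^a,h)-I_a(q^a,h).
\end{equation*}
Here $h(y,s')$ is the tilted, averaged contribution of a path that leaves $y$ at time $s'$. It vanishes for $s'>t$, and $|h|\le C$ by Eq.~\eqref{U}. Lemma~\ref{noise} gives $\|I_a(H,h)\|_{L^p}\le Ce^{\sigma t/T}a^{1-1/p}\|H\|$. Therefore
\begin{equation}\label{step3}
e^{\gamma_bt}\,\|\rho_t^{0,b}(\phi)-\rho_t^{a,b}(\phi)\|_{L^p}\le C(1+b)\,e^{\sigma t/T}\sigma^{-1/2}a^{1-1/p}.
\end{equation}

\emph{Step 4: the last stay.}
After multiplication by $e^{\gamma_bt}$, the model of Step 1 differs from $\rho^{0,b}_t(\phi)$ by
\begin{equation*}
\int_\delta^{4\theta}\bar k_b(u)\sum_x\phi(x)\,q^0(x,t-u)\,\xi_x^b(t-u,t)\,du ,
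\end{equation*}
where $q^0=0$ at negative times. Write $\xi^b=\xi^{a_0}+(\xi^b-\xi^{a_0})$ with admissible $a_0\le b$. Given $\mathcal{F}_{t-u}$, the summands are independent and centered. The $p$th moment of such a sum is at most $C$ times the sum of the $p$th moments. Since $\bar k_b\le\theta^C\mu$ on $[\delta,4\theta]$, the part with $\xi^{a_0}$ has $L^p$ norm at most $\theta^Ce^{\sigma M}a_0^{1-1/p}$.

The other part has $L^1$ norm at most $C\theta^{-1/2}\log(b/a_0)$, by Eqs.~\eqref{m} and \eqref{U} and $\E q^0=G_b$. For fixed $b$ we take $a_0=e^{-\log^2\theta}$, and both parts tend to zero. For $b=\theta^{-J}$ we take $a_0=b$.

Statements (a) and (c) now follow from Eq.~\eqref{step3}. For (b), let $\beta\to0$ and then $\sigma\to\infty$ in that equation.
\end{proof}

We arrive at the first result. In particular, it shows that the noise is macroscopically invisible up to time $t_1$, although $\beta^2t_1\to\infty$.

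\begin{theorem}\label{cut}
Assume Eq.~\eqref{tail} and fix $M$. As $\beta\to0$,
\begin{equation*}
\sum_x\phi(x)\rho(x,t)-\mathbf{E}\big[\phi(X_t);\ \text{no stay within $[0,t]$ is longer than $t_1$}\big]\longrightarrow0
\end{equation*}
in probability, at a rate that is uniform over deterministic $t\le Mt_1$ and $|\phi|\le1$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{burst}(b) and \ref{avg}(b), it suffices to show that $\mathbf{E}\sum_i|m_b(u_i)-\one_{u_i\le\theta}|\to0$ for fixed $b$ and rescaled times up to $M\theta$. The renewal measure of $f_\vep$ gives mass at most $1/\bar F_\vep(l)$ to an interval of length $l$. So, by Eq.~\eqref{m}, the completed stays contribute $O(\theta^{-1/2})$. The last stay has its length in $\cJ$ with probability $O(\theta^{-\alpha/3})$, and otherwise it contributes $o(1)$.
\end{proof}

\medskip
\textit{Cauchy noise.-}
We first recall the meaning of Eq.~\eqref{she}. Let $\nu$ be a measure on $(0,\infty)$ with
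\begin{equation}\label{nu}
\nu((z,\infty))\le C/z\qquad(z>0).
\end{equation}
Let $(s_i,x_i,z_i)$ be a Poisson process of intensity $ds\,dx\,\nu(dz)$. With $s_0=0$ and $x_0=0$, put
\begin{equation}\label{chain}
\cZ^\nu_s(\phi)=\lim_{\eta\to0}e^{-s\int_\eta^1z\nu(dz)}\sum_{j\ge0}\ \sum_{\substack{0<s_1<\dots<s_j<s\\ z_1,\dots,z_j>\eta}}
(N_{s-s_j}*\phi)(x_j)\prod_{i=1}^jz_iN_{s_i-s_{i-1}}(x_i-x_{i-1}),
\end{equation}
where the inner sum runs over chains of Poisson points. This is the partition function of Ref.~\cite{BL1}, with the compensator summed into the prefactor. We use Proposition 2.5 and Theorem 2.8 of that paper. Their hypotheses hold if $\int_1^\infty(\log z)^{d/2}\nu(dz)<\infty$ and $\int_0^1z^p\nu(dz)<\infty$ for some $p<\min(2,1+2/d)$, and hence under Eq.~\eqref{nu}. They state that, almost surely, the sum is finite for each $\eta$, the limit exists for bounded $\phi$ and defines a measure, and $0<\cZ^\nu_s(1)<\infty$.

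\begin{theorem}\label{cauchy}
Assume Eq.~\eqref{tail} and let $\nu(dz)=2\lambda z^{-2}dz$. There are deterministic rates $\gamma=\lambda/\theta+O(\theta^{-2})$ such that, as $\beta\to0$,
\begin{equation*}
\alpha\,e^{\gamma Ts}\sum_x\phi(x/R)\,\rho(x,st_2)\ \Longrightarrow\ \cZ_s^\nu(\phi).
\end{equation*}
The convergence holds jointly for finitely many times $s>0$ and continuous functions $\phi$ of at most polynomial growth. In particular,
\begin{equation*}
R^{-2}\langle x^2(st_2)\rangle\ \Longrightarrow\ \cZ^\nu_s(|x|^2)/\cZ^\nu_s(1).
\end{equation*}
\end{theorem}

Without noise, the MSD at time $t_2$ is of order $t_2^\alpha$, while $R^2\asymp\theta^{1-\alpha}t_2^\alpha$. The noise thus enlarges the MSD by a diverging factor.

For the proof, fix $a<1<b$, put $D(w)=w\wedge b-w\wedge a$, and record the bursts in the random measure
\begin{equation*}
\Lambda=\frac{\lambda K}{VT}\sum_x\iint_{s>0,\ s'-s\in\cJ}D\big(W_x(s,s')/K\big)\,\delta_{(s/T,\,x/R)}\,ds\,ds' .
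\end{equation*}
Let $Y,Y'$ be independent copies of $B(r)-|r|/2$, with $B$ a two-sided Brownian motion. Define
\begin{equation*}
S_{a,b}(w)=\lambda k_0\iint_{\mathbb{R}^2}D\big(we^{Y_r+Y'_{r'}}\big)\,dr\,dr',
\end{equation*}
and let $z\,\nu_{a,b}(dz)$ be the image of $2\lambda D(w)w^{-2}dw\otimes\Prob$ under $S_{a,b}$. This image has total mass $2\lambda\log(b/a)$.

\begin{lemma}\label{poisson}
(a) As $\beta\to0$, $\Lambda$ converges vaguely in law to $\sum_iz_i\delta_{(s_i,x_i)}$, for a Poisson process of intensity $ds\,dx\,\nu_{a,b}(dz)$.

(b) The measures $\nu_{a,b}$ satisfy Eq.~\eqref{nu} with a common constant. As $a\to0$ and $b\to\infty$, we have $\nu_{a,b}((z,\infty))\to2\lambda/z$, and
$\kappa_{a,b}=\int_0^1z\,\nu_{a,b}(dz)-2\lambda\log(1/a)$ has a finite limit $\kappa$.
\end{lemma}

\begin{proof}
(a) Let $\chi\ge0$ be continuous with compact support in $(0,\infty)\times\mathbb{R}^d$. The contributions $\Lambda_x$ of the sites to $\Lambda(\chi)$ are independent and have means $O(1/V)$. With $\varrho(z)=(1-e^{-z})/z$, it follows that
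\begin{equation*}
-\log\E e^{-\Lambda(\chi)}=\sum_x\E[\Lambda_x\varrho(\Lambda_x)]+o(1)
=\frac\lambda{VT}\sum_x\iint_{s'-s\in\cJ}\chi\Big(\frac sT,\frac xR\Big)\,\tilde\E\Big[\frac{D(w)}w\varrho(\Lambda_x)\Big]ds\,ds'+o(1).
\end{equation*}
Here $w=W_x(s,s')/K$, and $\tilde\E$ is the expectation under $W_x(s,s')\Prob$, which gives $B_x$ unit drift on $[s,s']$.

Inside $\varrho(\Lambda_x)$, keep only the intervals $[s+r,s'+r']$ with $|r|,|r'|\le n$. To bound the error, note that $\varrho$ is Lipschitz and $D(W/K)\le b\one_{W>aK}$. By the second bound of Lemma~\ref{occ}, the intervals with $|r|>n$ cost at most $C(e^{-n/8}+T/K)$ in total, with $C$ depending on $a,b,\chi$. By time reversal, so do the intervals with $|r'|>n$.

For the remaining intervals, $W_x(s+r,s'+r')=Kwe^{Y_r+Y'_{r'}}$, and under $\tilde\E$ the processes $Y,Y'$ on $[-n,n]$ have the law given above. With $u=s'-s$, we can write $\log w=\Theta_u-\theta/2-Y_n-Y'_{-n}$. The variable $\Theta_u$ is independent of these processes and is normal, with mean $(u-2n)/2$ and variance $u-2n$. Its density at $\theta/2+z$, integrated over $u\in\cJ$, is at most $2$ and tends to $2$ for each $z$. Indeed, the integral over all $u$ is the Green function of a Brownian motion with drift $1/2$. Values of $u$ within $2n$ of the ends of $\cJ$ contribute $o(1)$.

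Since $D(w)/w$ is integrable against $dw/w$, dominated convergence applies. Letting $\beta\to0$ and then $n\to\infty$, we obtain
\begin{equation*}
-\log\E e^{-\Lambda(\chi)}\to2\lambda\iint ds\,dx\,\chi\int\frac{D(w)}{w^2}\,\E\varrho\big(\chi S_{a,b}(w)\big)\,dw
=\iint ds\,dx\int(1-e^{-\chi z})\,\nu_{a,b}(dz).
\end{equation*}

(b) Put $S=\lambda k_0\iint e^{Y+Y'}$ and $S_+=\lambda k_0\iint\one_{Y+Y'\ge0}\le S$. Since $D$ is nondecreasing and $D(w)\le w$,
\begin{equation*}
D(w)S_+\le S_{a,b}(w)\le wS .
\end{equation*}
Also $S_{a,b}(w)\to wS$ as $a\to0$ and $b\to\infty$. Splitting the integrals into unit intervals shows that $\E S^{1/2}<\infty$. Further, $S_+/(\lambda k_0)$ is at least the product of the times that $Y$ and $Y'$ spend above zero during $[0,1]$. The arcsine law and Girsanov's theorem then give $\E\log^+(1/S_+)<\infty$. Now
\begin{equation*}
\nu_{a,b}((z,\infty))=2\lambda\,\E\int\frac{D(w)}{S_{a,b}(w)}\one_{S_{a,b}(w)>z}\frac{dw}{w^2}.
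\end{equation*}
The integrand is at most $w^{-2}\min(w/z,1/S_+)\one_{w>z/S}$, whose integral is $[1+\log(S/S_+)]/z$. This proves the uniform bound. By dominated convergence, the limit is $2\lambda\E\int_{z/S}^\infty S^{-1}w^{-2}dw=2\lambda/z$. Finally,
\begin{equation*}
\kappa_{a,b}=2\lambda\,\E\int\big[D(w)\one_{S_{a,b}(w)\le1}-(w\wedge1-w\wedge a)\big]\frac{dw}{w^2}.
\end{equation*}
In absolute value, the bracket is at most $w\one_{wS>1}$ for $w\le1$, and at most $1+\min(w,1/S_+)$ for $w>1$. Dominated convergence applies once more.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{cauchy}]
We first take $\phi$ bounded and Lipschitz. Every step applies jointly to finitely many pairs $(s,\phi)$.

\emph{Step 1: fixed $a$ and $b$.}
In $\rho^{a,b}$ an active stay has weight $m_a+KD(W/K)$. Drop the second term when the length is outside $\cJ$, and lower the weight of the inactive stays from $m_b$ to $m_a$. Both changes decrease the weights. By Lemma~\ref{rates} and Eqs.~\eqref{m}--\eqref{count}, they change the tilted mean by $o(1)$.

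Expand $e^{\gamma_aTs}\rho^{a,b}_{sT}(\phi(\cdot/R))$, so modified, in the number $j$ of stays that carry $KD$. The first such stay is reached by the kernel $G_a$, and successive ones are joined by $\Pi_1\delta_0+\Pi_1*G_a$. Weighted by $e^{-\sigma r/T}$, each kernel has mass at most $CT/(\sigma\mu)$. Each marked stay has integrated mean at most $C\mu/T$. So the $j$th term has $L^1$ norm at most $Ce^{\sigma s}(C/\sigma)^j$. Taking $\sigma$ large, we may treat each $j$ separately.

Insert a continuous cut-off that removes time gaps smaller than $\eta T$, including the initial and final gaps. By Eq.~\eqref{U} the $L^1$ error is $O(\eta)$. Next make three replacements, each with $L^1$ error $o(1)$:
\begin{itemize}
\item the kernels by $(\mu V)^{-1}N$, using Lemma~\ref{green}(b);
\item the final part of the path by $\alpha^{-1}N*\phi$, using Lemma~\ref{green}(c);
\item the factor $k_a$ of each marked stay by $\lambda\mu/T$, using Lemma~\ref{rates}.
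\end{itemize}
These error bounds use only that the marked stays occupy disjoint time intervals, so that their weights are independent. Large values of $|x_i|/R$ can then be cut off in the same way.

The marked stays have length $o(T)$. What remains is therefore, up to $o(1)$, the integral of a fixed continuous function of compact support against $\Lambda^{\otimes j}$. It converges in law by Lemma~\ref{poisson}(a). In the limit the cut-offs are again removed by first moments, since $\int z\,\nu_{a,b}(dz)<\infty$. We obtain $\alpha^{-1}$ times the sum in Eq.~\eqref{chain} over all points, without the prefactor. As $T(\gamma_a-\gamma_1)\to2\lambda\log(1/a)$, this means
\begin{equation}\label{ab}
\alpha\,e^{\gamma_1Ts}\rho_{sT}^{a,b}(\phi(\cdot/R))\Longrightarrow e^{\kappa_{a,b}s}\cZ_s^{\nu_{a,b}}(\phi).
\end{equation}

\emph{Step 2: continuity in the noise.}
We claim that $\cZ^{\nu_{a,b}}_s(\phi)\Rightarrow\cZ^\nu_s(\phi)$ as $a\to0$ and $b\to\infty$. If only the points with $\eta<z\le A$ are kept, this follows from Lemma~\ref{poisson}(b) and the cut-off argument of Step 1. It remains to show that the other points are negligible, uniformly over measures that satisfy Eq.~\eqref{nu}.

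A compensated Poisson integral of a predictable $H$ has $p$th moment at most $C\int z^p\nu(dz)\iint\E|H|^p$, by the Burkholder-Davis-Gundy inequality. Here $\int_0^\eta z^p\nu(dz)\le C\eta^{p-1}$. Also $\int_0^\infty e^{-p\sigma r}\int N_r^p\,dx\,dr\to0$ as $\sigma\to\infty$, because Eq.~\eqref{p} implies $p<1+2/d$. Factor out $\exp[s\int_1^Az\,\nu(dz)]$ to center the noise. Steps 2 and 3 of Lemma~\ref{avg} then apply, with this moment inequality in place of Lemma~\ref{noise} and $N$ in place of $G_b$. They show that the points with $z\le\eta$ change the result by at most $C_A\eta^{1-1/p}$ in $L^p$.

For the large points, condition on all points with $z>1$. The conditional mean of the total weight of chains that use some $z>A$ is at most the corresponding sum over chains made only of points with $z>1$. By a quantile coupling, this sum is stochastically dominated by the same sum for the measure $Cz^{-2}dz$. The latter tends to zero almost surely as $A\to\infty$, because the full sum is finite. This proves the claim.

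\emph{Step 3: removal of the truncations.}
Take $b_n\to\infty$, and $a_n\to0$ sufficiently fast. By Lemmas~\ref{burst}(b) and \ref{avg}(a), the difference $e^{\gamma_1Ts}(\rho_{sT}-\rho_{sT}^{a_n,b_n})(\phi(\cdot/R))$ tends to zero in probability when $\beta\to0$ and then $n\to\infty$. Together with Eq.~\eqref{ab} and Step 2, this proves the convergence, with $\gamma=\gamma_1-\kappa/T$. By Lemma~\ref{burst}(a), the variables $e^{\gamma Ts}\rho_{sT}(e^{|x|/R})$ are tight. This extends the convergence to continuous $\phi$ of polynomial growth. The statement on the MSD follows since $\cZ^\nu_s(1)>0$.
\end{proof}

\medskip
\textit{Decay rate and localization.-}
We now take the limit $t\to\infty$ first.

\begin{theorem}\label{rate}
Assume Eq.~\eqref{tail}. For every $d\ge1$ and $\beta>0$ there is a constant $\Gamma(\beta)>0$ such that, almost surely,
\begin{equation*}
\lim_{t\to\infty}\frac{\log Z(t)}t=-\Gamma(\beta),\qquad
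\lim_{t\to\infty}\frac1t\int_0^t\sum_x\Big(\frac{\rho(x,s)}{Z(s)}\Big)^2ds=\frac{2\Gamma(\beta)}{\beta^2}.
\end{equation*}
As $\beta\to0$,
\begin{equation}\label{Gamma}
\Gamma(\beta)=\frac{\lambda\beta^2}{2\alpha d\log\frac1\beta+\big(d+\alpha d+4+o(1)\big)\log\log\frac1\beta}.
\end{equation}
\end{theorem}

\begin{proof}
Put $Z_t=\rho_t(1)$ and $F(t)=\E\log Z_t$. Since $Z_t$ is a martingale, $F$ is nonincreasing. Jensen's inequality gives $F(t)\ge-t/2$.

\emph{Existence.}
Fix $t\ge2$, and keep only the paths that jump in each interval $[nt,nt+1]$, $n\ge1$. At time $nt$ the current stay has then lasted at most $t$. By Eq.~\eqref{tail}, it ends within one more time unit with conditional probability at least $c/t$, uniformly in small $\beta$.

Apply Jensen's inequality twice. Use it first for the normalized weights of the site and the age of the stay at time $nt$, which are independent of the later noise. Use it then for the conditional law of the time and direction of the next jump. Each block adds at least $\log(c/t)-1/2+F(t)$ to the mean logarithm. Hence
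\begin{equation}\label{super}
\liminf_{r\to\infty}\frac{F(r)}r\ge\frac{F(t)-\log t-C}t .
\end{equation}
If $\beta$ is not small, a longer fixed window gives the same inequality for large $t$, with $C$ depending on $\beta$. So $F(t)/t$ has a limit, which we call $-\Gamma/\vep$.

As a function of the white noise, $\log Z_t$ has Lipschitz constant at most $\sqrt t$. Gaussian concentration gives ${\rm Var}\log Z_t\le t$ and almost sure convergence of $t^{-1}\log Z_t$ along the integers. By It\^o's formula, $\log Z_t=\mathcal{M}_t-\frac12\langle\mathcal{M}\rangle_t$ for a martingale with $d\langle\mathcal{M}\rangle_t/dt=\sum_x(\rho/Z)^2\le1$. Thus $\mathcal{M}_t/t\to0$, and both almost sure limits follow.

\emph{Lower bound on $\Gamma$.}
Lemma~\ref{burst}(a) and Jensen's inequality give $F(t)\le C-\gamma_1t+Ct/T$. Hence $\Gamma/\vep\ge\gamma_1-C/T$.

\emph{Upper bound on $\Gamma$.}
Let $t=MT$ and $\hat Z=e^{\gamma_1t}Z_t$. By Theorem~\ref{cauchy}, $\log\hat Z$ is tight. So $\Prob(\hat Z<1/\theta)\to0$, and the variance bound gives $\|\log\hat Z\|_{L^2}\le C_M\theta$. With $b=\theta^{-J}$, Lemmas~\ref{green}(c) and \ref{avg}(c) show that $\Prob(e^{\gamma_bt}Z_t<1/2)\le C_M\theta^{-3}$. By Lemma~\ref{rates}, $(\gamma_b-\gamma_1)t\le C_M\log\theta$. Splitting the expectation at these two thresholds, we find for small $\beta$
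\begin{equation*}
\E\log^+(1/\hat Z)\le\log\theta+o(1)\,C_M\log\theta+C_M\theta\cdot\theta^{-3/2}\le2\log\theta .
\end{equation*}
Equation \eqref{super} now gives $\Gamma/\vep\le\gamma_1+5\log\theta/(MT)$.

Since $M$ is arbitrary, $\Gamma/\vep=\lambda/\theta+o(\theta^{-2}\log\theta)$, which is Eq.~\eqref{Gamma}. Finally, a stronger noise is the sum of a weaker one and an independent noise. Averaging over the latter inside the logarithm shows that $\Gamma$ is nondecreasing in $\beta$. It is therefore positive for all $\beta>0$.
\end{proof}

\medskip
\textit{Discussion.-}
Multiplicative noise does accelerate transport on the comb \eqref{comb}, as suggested in Ref.~\cite{Io}. It does so by selection: the particles that are trapped for too long lose their weight.

The limiting packet has a normal diffusive width. This follows from the tilt symmetry of Ref.~\cite{SVBO}. Tilting $\cZ^\nu_s$ by $e^{vx_1}$ amounts to shearing the Poisson process, which preserves its law, and shifting the packet by $vs$. The variance of $x_1$ in the tilted packet is thus a nonnegative stationary process in $v$. Its integral over $[0,v]$ is the increment of the mean, which is $vs$ plus a tight error. By the ergodic theorem, its expectation is $s$. In the original units, the limiting packet therefore has expected total variance $\lambda e^{-\lambda}(\alpha c_0)^{-1}t_1^{\alpha-1}\,t$.

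Richardson's law does not occur in this model. Indeed, $\E\sum_xe^{|x|}\rho(x,t)=\mathbf{E}e^{|X_t|}\le Ce^{Ct}$, and $Z(t)$ decays only exponentially. So, at fixed $\beta$, the MSD is $O(t^2)$ in probability. We have not determined the exact exponent of the MSD for fixed $\beta$ and $t\to\infty$. For $d=1$ we expect the Kardar-Parisi-Zhang value $4/3$. Noise that varies along a finger, or is correlated between fingers, is also outside the present results.

In conclusion, power law trapping changes the weak noise theory of the polymer \eqref{FK} in every dimension. There is no weak disorder phase, the time-averaged overlap is of order $1/\log(1/\beta)$, and the effective equation has Cauchy noise. The tail constant $c_0$ affects only the length scale and the deterministic normalization, while the limiting equation depends on the traps only through $\alpha$.

\end{document}
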